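# What is left to gain after perspective?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ on/off activities with operating ranges and strongly convex costs. They are linked by a covering constraint, a cardinality constraint, and a quadratic risk term with a fixed number $m$ of factors. The perspective relaxation is the convex hull for one activity, but not for the linked model. We determine, up to a factor $e^{o(n)}$, the volume that all further valid inequalities together can remove from its epigraph, assuming bounded, nondegenerate data and constraints that can be met with slack of order $n$. When only the risk term links the activities, this volume, divided by that of the domain, is $\rho_m^{\,n+o(n)}$, where
$$\rho_m=\int_0^1\big(z^z(1-z)^{1-z}\big)^{2/m}dz .$$
We give the corresponding formula in the presence of the constraints. Convexifying the risk term and the constraints exactly, but separately from the activity costs, removes at most a share $n^{-(1-o(1))n}$ of this volume. If each cost keeps its own epigraph variable, at most a fraction $n^{-(2-o(1))n}$ of the perspective relaxation lies outside the convex hull, and the constant 2 is best possible.

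**Keywords:** mixed-integer nonlinear optimization · volume · perspective · convex hull · entropy · discrepancy

## Introduction

#### Background.

The perspective reformulation [9, 10] gives the convex hull for a convex cost on a variable $x\in\{0\}\cup[\ell,u]$ with an indicator. Lee, Skipper and Speakman [16] measured its advantage over weaker relaxations by volume, a criterion introduced in [15]. They tested their formulae on knapsack-covering and mean-variance models with many activities. Later work treats piecewise-linear under-estimators [17] and several continuous variables governed by one indicator [24, 25].

In these volume comparisons, the perspective relaxation is the strongest competitor. In the two test models, however, it can be strengthened, for example by flow-cover inequalities [21] or by convexifying low-rank terms [2, 11]. We ask how far such improvements can go, as measured by volume.

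The closest bounds that we know concern objective values. Shapley–Folkman arguments give additive gaps controlled by the number of linking rows [3] or the rank of the coupling term [1]. For random 0/1 linear programs with a fixed number of rows, the gap is $O(\log^2 n/n)$ with high probability [4, 7]. We will see that the volume gap is exponentially small, and we identify the exponent.

The mechanism is that of random number partitioning [12, 19] and its multidimensional versions [5, 23]. The nearest published tool is the linear-discrepancy theorem of Borst, Dadush and Mikulincer [4], which follows the Fourier approach of [14]. It finds one binary vector that hits a target with exponentially small error. Our volume calculation needs more: a distribution on such vectors with an exactly prescribed mean, the sharp exponent, and a superexponentially small failure probability.

#### Our contribution and organization.

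In §1, we define the sets and state our assumptions. In §2, we prove the rounding theorem that we need. In §3, we prove our main result, Theorem 6, which gives matching upper and lower bounds on the volume between the perspective relaxation and the convex hull. The upper bound limits every possible improvement, regardless of its computational cost. In §4, we show that termwise strengthening recovers a vanishing share of that volume. We also treat the space used in [16], which has one epigraph variable for each cost.

#### Notation and elementary facts.

A prime on a vector or matrix denotes transposition, $\mathbf 1$ is the all-ones vector, and $\circ$ is the entrywise product. We write
$$h(z):=-z\log z-(1-z)\log(1-z),\qquad H(z):=\textstyle\sum_i h(z_i).$$
The letters $c,C$ denote positive constants independent of $n$, and $n$ is always large enough. An event has *overwhelming probability* if, for every $K$, it fails with probability at most $e^{-Kn}$ for large $n$.

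A *rounding* of $z\in[0,1]^n$ is a random $Z\in\{0,1\}^n$ with $\mathbb EZ=z$ and $|\mathbf 1'(Z-z)|<1$. It preserves the integral coordinates of $z$, and every bound $\mathbf 1'z\le\kappa$ with $\kappa$ an integer.

**Lemma 1.** *Let $z\in[0,1]^n$, and let $A$ have $k$ rows and $n$ columns of norm at most $\beta$.*

*(a) $z$ is a convex combination of points $\zeta\in[0,1]^n$ with $A\zeta=Az$ and at most $k$ fractional coordinates.*

*(b) $z$ has a rounding with $\|A(Z-z)\|\le(k+1)\beta$.*

*(c) Let $0<r<R$. If a closed convex set in a finite-dimensional normed space comes within $r$ of every point of norm at most $R$, then it contains $0$.*

*Proof.* For (a), take vertices of $\{\zeta\in[0,1]^n:A\zeta=Az\}$. For (b), apply (a) with the extra row $\mathbf 1'$, and use the integrality of $\{\zeta\in[0,1]^n:\lfloor\mathbf 1'z\rfloor\le\mathbf 1'\zeta\le\lceil\mathbf 1'z\rceil\}$. Part (c) follows by separation. ∎

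## 1. Our sets

### 1.1 Definitions.

Fix $m\ge0$ and put $d:=m+1$. We are given a sequence of activities, of which the $n$th model uses the first $n$. Activity $i$ has a range $[\ell_i,u_i]$, a cost $f_i$ (including any fixed cost), a yield $a_i$, and factor loadings $g_i\in\mathbb R^m$. Let $M$ have rows $g_i'$, and let $V$ have columns $v_i:=(g_i,a_i)\in\mathbb R^d$. Define
$$
\begin{aligned}
T&:=\{(x,z):\ \ell_iz_i\le x_i\le u_iz_i,\ 0\le z_i\le1,\ i=1,\dots,n\},\\
\Omega&:=\{(x,z)\in T:\ a'x\ge b,\ \mathbf 1'z\le\kappa\},\\
\Phi(x,z)&:=\textstyle\sum_i z_if_i(x_i/z_i)+\|M'x\|^2,
\end{aligned}
$$
where a summand with $z_i=0$ is zero. With the cap $\bar t:=1+\max_T\Phi$, the perspective relaxation and the convex hull are
$$P:=\{(x,z,t):(x,z)\in\Omega,\ \Phi(x,z)\le t\le\bar t\},\qquad P_I:=\operatorname{conv}\{(x,z,t)\in P:z\in\{0,1\}^n\}.$$
We study
$$\Delta_n:=\frac{\operatorname{vol}P-\operatorname{vol}P_I}{\operatorname{vol}T}.$$

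### 1.2 Assumptions.

Throughout, we assume the following for some constant $U\ge1$.

- **(A1)** $\ell_i>0$, $\ \ell_i+1/U\le u_i\le U$, $\ a_i\ge1/U$, and $\|v_i\|\le U$.
- **(A2)** $f_i\in C^2[\ell_i,u_i]$, $\ 0\le f_i\le U$, and $c_i\le f_i''\le Uc_i$ for some $c_i\in[i^{-U}/U,\,U]$.
- **(A3)** For each $\delta>0$, there is $\tau>0$ such that, for large $n$ and every unit $\omega\in\mathbb R^d$, all but at most $\delta n$ indices $i\le n$ satisfy $\ell_i\ge\tau$ and $|\omega'v_i|\ge\tau$.
- **(A4)** $\kappa=\kappa_n\le n$ is an integer, and some point of $T$ has $a'x\ge b+n/U$ and $\mathbf 1'z\le\kappa-n/U$. Either $b=b_n\ge n/U$, or else $m\ge1$ and $b=-n$.

Taking $b=-n$ switches off the covering constraint, and taking $\kappa=n$ switches off the cardinality constraint.

The data are deterministic. By the uniform law of large numbers for slabs, (A3) holds almost surely for i.i.d. data if no hyperplane through the origin contains $v_i$ with positive probability. The knapsack instances of [16, §5.1] satisfy (A1)–(A4) almost surely, with $m=0$ and $\kappa=n$. For $m\ge1$, we have the factor version of the mean-variance model of [16, §5.2]. The experiment reported there used a full-rank $M$, which we do not cover.

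We often use the following consequence of (A3).

> $(*)$ Among any more than $\delta n$ indices, there are $d$ whose vectors $v_i$ have determinant at least $\tau^d$ in absolute value.

To find them, repeatedly apply (A3) with $\omega$ orthogonal to the vectors already chosen. The same holds for the $g_i$, with $m$ in place of $d$.

### 1.3 Volume as an expectation.

Let $(x,z)$ be uniform on $T$, and put
$$s_i:=x_i/z_i,\qquad \nu_i:=\min\{s_i-\ell_i,\,u_i-s_i\},\qquad \sigma:=a'x-b .$$
The $s_i$ and $z_i$ are all independent, $s_i$ is uniform on $[\ell_i,u_i]$, and $z_i$ has density $2z$. Let $W$ have columns $w_i:=s_iv_i$, so that $\|w_i\|\le U^2$ and $Wz=Vx$. Let $\bar W$ have columns $\bar w_i:=(w_i,1)$.

A *decomposition* of $(x,z)\in\Omega$ is a finitely supported random point $(X,Z)\in\Omega$ with $Z$ binary and mean $(x,z)$. Its *excess* is $G:=\mathbb E\Phi(X,Z)-\Phi(x,z)$. The fiber of $P\setminus P_I$ over $(x,z)$ has length
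$$\Gamma:=\min\{\bar t-\Phi(x,z),\ \min G\}\le Cn^2,$$
where $\min G=\infty$ if there is no decomposition. Setting $\Gamma:=0$ off $\Omega$, we have $\Delta_n=\mathbb E\Gamma$.

The displacement $\Xi:=X-s\circ Z$ of a decomposition has mean zero. Taylor expansion of each $f_i$ at $s_i$ therefore gives
$$\frac{n^{-U}}{2U}\,\mathbb E\|\Xi\|^2\ \le\ G-\mathbb E\|M'(X-x)\|^2\ \le\ \frac{U^2}{2}\,\mathbb E\|\Xi\|^2.\tag{1}$$

## 2. Rounding with exponentially small error

For $\varepsilon\in(0,1]^d$, put $|\varepsilon|:=\prod_k\varepsilon_k$ and $\|t\|_\varepsilon:=\max_k|t_k|/\varepsilon_k$.

**Theorem 2.** *Fix $\gamma>0$. With overwhelming probability over $s$, the following holds for all $z\in[0,1]^n$ and $\varepsilon\in(0,1]^d$. If $|\varepsilon|\ge e^{-H(z)+\gamma n}$, then $z$ has a rounding with $\|W(Z-z)\|_\varepsilon\le1$.*

The proof uses three lemmas.

### 2.1 Low frequencies.

**Lemma 3.** *Given $\delta,K>0$ and $R\ge1$, there is $c>0$ such that the following holds with probability at least $1-e^{-Kn}$. For every $\bar\omega=(\omega,\omega_0)$ with $\|\omega\|\le R$ and $|\omega_0|\le\pi$, all but at most $\delta n$ indices satisfy*
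$$\operatorname{dist}(\bar\omega'\bar w_i,\,2\pi\mathbb Z)\ge c\|\bar\omega\| .$$
*In particular, $\sum_{i\in F}\bar w_i\bar w_i'\succeq c^2\delta nI$ whenever $|F|\ge2\delta n$.*

*Proof.* Put $r:=1/(3U^2)$, and first fix $\bar\omega$ with $r\le\|\omega\|\le R$. By (A3), for all but $\delta n/2$ indices, $\bar\omega'\bar w_i$ is uniform on an interval of length at least $r\tau/U$. Each such variable is within $2\xi$ of $2\pi\mathbb Z$ with probability at most $C\xi$. The probability that more than $\delta n/2$ of them are is at most $2^n(C\xi)^{\delta n/2}$, which is at most $e^{-(K+1)n}$ for a small constant $\xi$. A union bound over a $\xi/(U^2+1)$-net, whose size is independent of $n$, gives the claim on this region.

Now let $\|\omega\|<r$. If $|\omega_0|\ge2U^2\|\omega\|$, every distance is at least $|\omega_0|/2$. Otherwise, scale $\bar\omega$ up until $\|\omega\|=r$. All the numbers $\bar\omega'\bar w_i$ stay in $[-1,1]$, where the distance is the absolute value. So the claim follows by homogeneity. ∎

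### 2.2 High frequencies.

Fix $\gamma\in(0,1)$ and an integer $N\ge2$. Call $(p,\varepsilon)$ *$\gamma$-admissible* if
$$p\in\{0,1/N,\dots,1\}^n,\qquad\varepsilon\in\{1,e^{-1},e^{-2},\dots\}^d,\qquad|\varepsilon|\ge e^{-H(p)+\gamma n}.$$
Then $|\varepsilon|\ge2^{-n}$, and $p$ has at least $\gamma n$ fractional coordinates. Let $\mu_p$ be the product measure on $\{0,1\}^n$ with mean $p$, and put
$$\mathcal T_p:=\{Z:0<\mu_p(Z)\le e^{-H(p)+\gamma n/2}\}.$$
Hoeffding's inequality gives $\mu_p(\mathcal T_p)\ge1-e^{-cn}$.

Let $\varphi$ be a smooth probability density supported in $[-\frac12,\frac12]^d$, and put $\varphi_\varepsilon(t):=|\varepsilon|^{-1}\varphi(t_1/\varepsilon_1,\dots,t_d/\varepsilon_d)$. Given $R\ge1$, choose a real Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$, equals 1 for $\|\omega\|\le R$, and vanishes for $\|\omega\|\ge2R$. Put
$$\varphi^{\rm lo}:=\varphi_\varepsilon*\psi,\qquad\varphi^{\rm hi}:=\varphi_\varepsilon-\varphi^{\rm lo}.$$
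Then $\|\varphi^{\rm lo}\|_\infty\le C$, $\|\varphi^{\rm hi}\|_1\le C$, and $\|\varphi^{\rm hi}\|_\infty\le C/|\varepsilon|$. The transform of $\varphi^{\rm hi}$ vanishes for $\|\omega\|\le R$.

**Lemma 4.** *Given $\gamma,N,K$, there is $R$ with the following property for large $n$. For every fixed $\gamma$-admissible $(p,\varepsilon)$, $t\in\mathbb R^d$ and $\mathcal A\subseteq\mathcal T_p$, the sum*
$$Y:=\sum_{Z\in\mathcal A}\mu_p(Z)\,\varphi^{\rm hi}(WZ-t)$$
*satisfies $\Pr(|Y|>n^{-d-1})\le e^{-Kn}$.*

*Proof.* Replace the law of each $s_i$ by the Fejér density $U\sin^2(s/U)/(\pi s^2)$ on $\mathbb R$. This density is at most 1, and its characteristic function vanishes outside $[-2,2]$. The original density is at most $5U^2$ times it. By Markov's inequality, it suffices to show that for each $K_1>0$ there are an even $k$ and an $R$ with $\mathbb EY^k\le e^{-K_1n}$ under the new law.

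We use the Littlewood–Offord inequality in the following form [8, 22]. If $\pi_1,\dots,\pi_k$ are independent Bernoulli variables with means in $[1/N,1-1/N]$, and all $\lambda_j\ne0$, then $\Pr(\sum_j\lambda_j\pi_j=0)\le C_N/\sqrt k$. Choose $k_0$, and then an even $k$, so that
$$4e^{-\gamma k_0/2}\le e^{-K_1-1},\qquad 2^{k_0+1}\big(C_N/\sqrt k\big)^{\gamma/2}\le e^{-K_1-1}.\tag{2}$$
Put $\delta:=\gamma/(k2^k)$, and take $\tau$ from (A3).

Expand $\mathbb EY^k$ over tuples $(Z^1,\dots,Z^k)\in\mathcal A^k$, each with *weight* $\prod_j\mu_p(Z^j)$. The *pattern* of index $i$ is $(Z^1_i,\dots,Z^k_i)$. A pattern is *popular* if it occurs more than $\delta n$ times, so at most $\gamma n/k$ indices have unpopular patterns. We group the tuples by the span $\mathcal L\subseteq\mathbb R^k$ of their popular patterns. There are at most $2^{2^k}$ groups. Let $r:=\dim\mathcal L$.

*Case 1: $\mathcal L$ contains a coordinate vector, say the first.* Apply Fourier inversion to each factor of $\mathbb E\prod_j\varphi^{\rm hi}(WZ^j-t)$, with frequencies $\omega_1,\dots,\omega_k\in\mathbb R^d$. The expectation over $s$ vanishes unless $|v_i'\sum_jZ_i^j\omega_j|\le2$ for all $i$. By (A3), this forces $\|\sum_j\pi_j\omega_j\|\le2/\tau$ for each popular pattern $\pi$.

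The first coordinate vector is a linear combination of popular patterns. As there are finitely many sets of patterns, the coefficients can be taken to have absolute sum at most some $C_k\ge1$. Hence $\|\omega_1\|\le2C_k/\tau$. We choose $R\ge2C_k/\tau$, and then the term is zero.

*Case 2: $\mathcal L$ contains no coordinate vector.* Choose a basis of $r$ popular patterns, and a set $J$ of $r$ coordinates on which they form a nonsingular 0/1 matrix $\Pi$. For each basis pattern, use $(*)$ to select $d$ indices having that pattern. The linear map from the $rd$ selected variables $s_i$ to $(WZ^j)_{j\in J}$ is $\Pi\otimes I_d$ times a block-diagonal matrix. Its determinant is at least $\tau^{rd}$ in absolute value. So $(WZ^j)_{j\in J}$ has density at most $\tau^{-rd}$, and
$$\mathbb E\prod_{j=1}^k|\varphi^{\rm hi}(WZ^j-t)|\le C|\varepsilon|^{-(k-r)}.\tag{3}$$

Suppose that $k-r\ge k_0$. A vector of $\mathcal L$ is determined by its coordinates in $J$. Thus a tuple in the group is determined by $(Z^j)_{j\in J}$, the set of indices with unpopular patterns, and those patterns. There are at most $4^n$ choices for the last two items. Also, $\mu_p(Z^j)\le|\varepsilon|e^{-\gamma n/2}$ for every $j$. So the group has weight at most $4^n(|\varepsilon|e^{-\gamma n/2})^{k-r}$. By (2) and (3), it contributes at most $Ce^{-(K_1+1)n}$.

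Suppose that $k-r<k_0$. The space $\mathcal L^\perp$ lies in no coordinate hyperplane, so it contains a vector with no zero entry. Under $\mu_p^{\otimes k}$, the patterns are independent, and the pattern of a fractional coordinate of $p$ lies in $\mathcal L$ with probability at most $C_N/\sqrt k$. This must happen for at least $\gamma n/2$ such coordinates. So the group has weight at most $2^n(C_N/\sqrt k)^{\gamma n/2}$. The bound (3) is at most $C2^{k_0n}$, and (2) again gives a contribution of at most $Ce^{-(K_1+1)n}$. Summing over the groups completes the proof. ∎

### 2.3 Prescribing the mean.

**Lemma 5.** *Fix $\gamma$ and $N$. With overwhelming probability, the following holds for every $\gamma$-admissible $(p,\varepsilon)$ and every $(t,j)\in\mathbb R^d\times\mathbb Z$ with $\|(t,j)-\bar Wp\|\le n^{1/4}$. The set*
$$\operatorname{conv}\{Z:\ \mu_p(Z)>0,\ \mathbf 1'Z=j,\ \|WZ-t\|_\varepsilon\le1\}$$
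*contains a point $y$ with $\|y-p\|_\infty\le1/N$.*

*Proof.* Move $t$ to a nearest point of the lattice $\prod_k\varepsilon_k\mathbb Z$. Any $Z$ with $\varphi_\varepsilon(WZ-t)>0$ then satisfies the required bound for the original $t$. Put
$$\mathcal A_0:=\{Z\in\mathcal T_p:\mathbf 1'Z=j\},\qquad\mathcal A_i:=\{Z\in\mathcal A_0:Z_i=1\}.$$
Because $\|(t,j)\|\le Cn$ and $|\varepsilon|\ge2^{-n}$, there are at most $C^n$ choices of $(p,\varepsilon,t,j,i)$, where $C$ depends only on $N,d,U$. So, for any given $K$, we can choose $R$ such that, outside an event of probability $e^{-Kn}$:

- $|Y|\le n^{-d-1}$ for all these choices and sets $\mathcal A_i$;
- the conclusion of Lemma 3 holds with $\delta=\gamma/4$ and radius $2R$.

For $Z\sim\mu_p$, Fourier inversion gives
$$\mathbb E\big[\varphi^{\rm lo}(WZ-t);\,\mathbf 1'Z=j\big]=\frac1{(2\pi)^{d+1}}\int_{\|\omega\|\le2R,\ |\omega_0|\le\pi}\widehat{\varphi^{\rm lo}}(\omega)\ \mathbb Ee^{\mathrm i\bar\omega'(\bar WZ-(t,j))}\,d\bar\omega .\tag{4}$$
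We have $|1-p_i+p_ie^{\mathrm i\xi}|\le\exp(-p_i(1-p_i)(1-\cos\xi))$. By Lemma 3, the integrand is therefore at most $e^{-cn\|\bar\omega\|^2}$ in modulus. The same lemma shows that the covariance $\Sigma$ of $\bar WZ$ satisfies $cnI\preceq\Sigma\preceq CnI$.

For $\|\bar\omega\|\le n^{-2/5}$, Taylor expansion shows that the integrand is $(1+o(1))e^{-\bar\omega'\Sigma\bar\omega/2}$. The rest of the integral is $O(e^{-cn^{1/5}})$. Hence (4) equals $(1+o(1))D$ uniformly, where
$$D:=\big((2\pi)^{d+1}\det\Sigma\big)^{-1/2}\ge cn^{-(d+1)/2}.$$
If $p_i>0$, conditioning on $Z_i=1$ changes the mean and covariance of $\bar WZ$ by $O(1)$ and removes at most one fractional coordinate. So the conditional version of (4) is also $(1+o(1))D$.

Restricting to $\mathcal T_p$ changes these sums by $O(e^{-cn})$, and adding $\varphi^{\rm hi}$ changes them by at most $n^{-d-1}$. Both errors are $o(D)$. Thus the nonnegative weights $\mu_p(Z)\varphi_\varepsilon(WZ-t)$ sum to $(1+o(1))D$ on $\mathcal A_0$ and to $(p_i+o(1))D$ on $\mathcal A_i$. Take $y$ to be the weighted mean of $\mathcal A_0$. ∎

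*Proof of Theorem 2.* The hypothesis implies $H(z)\ge\gamma n$, so we may assume $\gamma<1$. Choose $N\ge10$ with $h(5/N)\le\gamma/4$. Assume the conclusions of Lemma 3 with $\delta=\gamma/2$ and of Lemma 5 with $\gamma/2$.

The set $F:=\{i:5/N\le z_i\le1-5/N\}$ has at least $\gamma n$ elements. Let $Q$ be $\bar W_F'(\bar W_F\bar W_F')^{-1}$, padded with zero rows off $F$. Then $\bar WQ=I$, and the entries of $Q$ are $O(1/n)$. Choose $\eta_k\in[\varepsilon_k/9,\varepsilon_k/3]$ to be an integer power of $e$.

By Lemma 1(b), there is a mean-zero random vector $\xi$, supported off $F$, such that $z+\xi$ is binary off $F$ and $\|\bar W\xi\|\le C$. Let $j$ be a random integer with mean $\mathbf 1'z$ and $|j-\mathbf 1'z|<1$. The vector
$$\zeta:=z+\xi+Q\big((0,\,j-\mathbf 1'z)-\bar W\xi\big)$$
has mean $z$ and satisfies $\bar W\zeta=(Wz,j)$. It is binary off $F$ and within $1/N$ of $z$ on $F$. It suffices to show that each value of $\zeta$ lies in
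$$\mathcal C:=\operatorname{conv}\{Z\in\{0,1\}^n:\ \mathbf 1'Z=j,\ \|W(Z-z)\|_\eta\le3\}.$$

Fix $t$ with $\|t\|_\eta\le2$. Let $\mathcal C_t\subseteq\mathcal C$ be the convex hull of the binary $Z$ that equal $\zeta$ off $F$ and satisfy $\mathbf 1'Z=j$ and $\|W(Z-z)-t\|_\eta\le1$. Let $L$ be the space of vectors in $\ker\bar W$ supported on $F$.

Take $v\in L$ with $\|v\|_\infty\le3/N$. Apply Lemma 1(b) in a grid cell containing $\zeta+v$. This gives a grid point $p$, equal to $\zeta$ off $F$, with $\|p-\zeta-v\|_\infty\le1/N$ and $\|\bar W(p-\zeta)\|\le C$. We have
$$H(p)\ge H(z)-nh(5/N)\ge H(z)-\gamma n/4,$$
so $(p,\eta)$ is $\gamma/2$-admissible. Lemma 5, with target $(Wz+t,j)$, gives $y\in\mathcal C_t$ with $\|y-\zeta-v\|_\infty\le2/N$.

The map $I-Q\bar W$ sends $\mathcal C_t-\zeta$ into $L$, and it moves each point by $O(1/n)$ in the sup norm. By Lemma 1(c), the image contains 0. That is, $\zeta+Q(t^*,0)\in\mathcal C_t$ for some $t^*$ with $\|t^*-t\|_\eta\le1$.

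Hence the closed convex set $\{t^*:\zeta+Q(t^*,0)\in\mathcal C\}$ comes within 1 of every $t$ with $\|t\|_\eta\le2$. By Lemma 1(c) again, it contains 0, and so $\zeta\in\mathcal C$. ∎

## 3. The volume between the perspective relaxation and the hull

The answer is expressed through a product of two-dimensional integrals:
$$
\begin{aligned}
\Psi(\alpha,\theta,\lambda)&:=\mathbb E\,e^{-\alpha H(z)+\theta\sigma+\lambda(\kappa-\mathbf 1'z)}\\
&=e^{\lambda\kappa-\theta b}\prod_{i=1}^n\frac1{u_i-\ell_i}\int_{\ell_i}^{u_i}\!\int_0^1 2z\,e^{-\alpha h(z)+(\theta a_is-\lambda)z}\,dz\,ds .
\end{aligned}
$$
Put
$$A_n(\alpha):=\inf_{\theta\ge0,\ \lambda\ge0}\Psi(\alpha,\theta,\lambda),\qquad B_n(\alpha):=\inf_{\theta\in\mathbb R,\ \lambda\ge0}\Psi(\alpha,\theta,\lambda).$$
If $b=-n$, then $B_n=0$.

**Theorem 6.** *Fix $m$ and assume (A1)–(A4). Then $\Delta_n=e^{o(n)}\Lambda_n$, where*
$$\Lambda_n:=\begin{cases}B_n(3),&m=0;\\ \max\{A_n(2),\,B_n(3/2)\},&m=1;\\ A_n(2/m),&m\ge2.\end{cases}$$

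The exponents have a simple interpretation. About $e^{H(z)}$ binary vectors are available for decomposing a point. They can balance $m$ factors to precision $e^{-H/m}$, at a cost equal to the square of that precision. Near the covering constraint, they must balance $d$ rows, which costs $e^{-2H/d}$ on a slab of width $e^{-H/d}$.

For $m\ge2$, we have $3/d\ge2/m$, and so $B_n(3/d)\le A_n(2/m)$. Thus in all cases $\Lambda_n=\max\{A_n(2/m),B_n(3/d)\}$, with the first entry omitted when $m=0$. We prove the theorem in this form.

### 3.1 A change of measure.

**Lemma 7.** *Let $0\le\alpha\le3$. Consider the infimum $A_n(\alpha)$ or, if $b>0$, the infimum $B_n(\alpha)$. It is at least $e^{-Cn}$, and it is attained with $|\theta|+\lambda\le C$.*

*At this minimizer, let $\tilde{\mathbb E}$ refer to the law with density $e^{-\alpha H(z)+\theta\sigma+\lambda(\kappa-\mathbf 1'z)}/\Psi$ relative to the uniform law. Then $\bar\sigma:=\tilde{\mathbb E}\sigma$ satisfies $\bar\sigma\ge0$ and $\theta\bar\sigma=0$, with $\bar\sigma=0$ in the case of $B_n$. Under this law, $z$ lies with probability at least $c$ in a set $\mathcal G$ on which:*

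*(i) $cn\le\mathbf 1'z\le\min\{\kappa,(1-c)n\}$, $\ \lambda(\kappa-\mathbf 1'z)\le C\sqrt n$, and $n^{-2}\le z_i\le1-n^{-2}$ for all $i$;*

*(ii) given $z$, the $s_i$ are independent with densities at most $C$, and $\sigma$ has density at least $c/\sqrt n$ on $[\bar\sigma,\bar\sigma+1]$.*

*Proof.* Shrink $T$ by the factor $\delta:=1/(2U^3)$, towards the point in (A4) if $\theta\ge0$ and towards the origin if $\theta<0$. Integrating over the shrunken set gives
$$\Psi(\alpha,\theta,\lambda)\ge\delta^{2n}\,8^{-n}\,e^{(|\theta|+\lambda)n/(2U)}.$$
As $\Psi(\alpha,0,0)\le1$, the first assertions follow. The optimality conditions give the claims about $\bar\sigma$. They also give $\tilde{\mathbb E}\mathbf 1'z\le\kappa$ and $\lambda(\kappa-\tilde{\mathbb E}\mathbf 1'z)=0$.

Under the new law, the pairs $(s_i,z_i)$ remain independent, and their densities change by bounded factors. So $\tilde{\mathbb E}\mathbf 1'z/n$ is bounded away from 0 and 1, and the bounds on the individual $z_i$ fail with probability $O(1/n)$.

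Given $z$, the $s_i$ are independent with log-linear densities. Hence $\sigma$ has a log-concave density, with variance of order $n$ when $\mathbf 1'z\ge cn$. A log-concave density with mean 0 and variance 1 is bounded below by a positive absolute constant on $[-1/9,1/9]$ [18, Theorem 5.14]. It therefore suffices to show that, for any fixed $c_0>0$, the event
$$|\tilde{\mathbb E}[\sigma\mid z]-\bar\sigma|<c_0\sqrt n,\qquad-\sqrt n<\mathbf 1'z-\tilde{\mathbb E}\mathbf 1'z<0$$
has probability bounded below.

The two centered quantities form a sum of independent, bounded, centered vectors. After division by $\sqrt n$, every subsequence has a further subsequence converging in law to a centered Gaussian $(G_1,G_2)$ with $\operatorname{Var}G_2>0$. Such a Gaussian gives positive mass to every neighborhood of 0. By symmetry, it gives positive mass to the open set $\{|G_1|<c_0,\ -1<G_2<0\}$. ∎

### 3.2 The upper bound.

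Fix $\gamma>0$. With overwhelming probability, $s$ satisfies Theorem 2, and $\nu_i\ge1/n$ for all but $\gamma n/2$ indices. Indeed, the second property fails with probability at most $2^n(2U/n)^{\gamma n/2}$. The other values of $s$ contribute $o(\Lambda_n)$ to $\mathbb E\Gamma$, because $\Lambda_n\ge e^{-Cn}$.

Consider a point of $\Omega$ with such an $s$ and with $H(z)\ge3\gamma n$. Put $q:=e^{-H(z)+2\gamma n}$ and $r:=q^{1/d}\le e^{-\gamma n/d}$. We claim that
$$\Gamma\le Cr^2,\qquad\text{and}\qquad\Gamma\le m\Big(\frac q{\min\{\sigma,1\}}\Big)^{2/m}\ \text{ if }\sigma\ge r,\tag{5}$$
where the last bound is read as 0 when $m=0$.

For the second bound, apply Theorem 2 with $\varepsilon_d:=\min\{\sigma,1\}$ and $\varepsilon_k:=(q/\varepsilon_d)^{1/m}$ for $k\le m$. Then $(s\circ Z,Z)$ is a decomposition, and (1) bounds its excess.

For the first bound, note that at least $\gamma n$ coordinates of $z$ exceed a positive constant. So there is a set $J$ of bounded size with $\sum_{i\in J}z_i>d+1$ and $\nu_i\ge1/n$ on $J$. Apply Lemma 1(a) to the coordinates in $J$, with the corresponding columns of $\bar W$. Each resulting point $\zeta$ has $\zeta_i=1$ for some $i\in J$, and $H(\zeta)\ge H(z)-|J|$.

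Round $\zeta$ by Theorem 2, with every $\varepsilon_k=r$. The last coordinate $D$ of $W(Z-\zeta)$ has mean zero given $\zeta$. Set $\Xi_i:=-D/a_i$, and set the other entries of $\Xi$ to zero. Because $|\Xi_i|\le Ur\le1/n$, the vector $X:=s\circ Z+\Xi$ respects the operating ranges. Also $a'X=a'x$. So we have a decomposition, and its excess is at most $Cr^2$ by (1). This proves (5).

For fixed $z$, let $\chi(\sigma)$ be the first bound in (5) when $\sigma<r$, and the second otherwise. For $m\ge1$, the function $\sigma\chi(\sigma)$ is monotone on $[r,1]$, with endpoint values $mr^3$ and $mq^{2/m}$. Hence
$$\int_0^1\chi(\sigma)\,d\sigma\le Cn\,(r^3+q^{2/m}),\qquad\chi(\sigma)=mq^{2/m}\ \text{ for }\sigma\ge1,$$
where the terms in $q^{2/m}$ are omitted when $m=0$.

Choose $i$ with $z_i\ge c$, and condition on $z$ and on all $s_j$ with $j\ne i$. Then $\sigma$ is uniform on an interval of length between $c/U^2$ and $U^2$. Therefore
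$$\mathbb E[\chi(\sigma);\,0\le\sigma\le1\mid z]\le C\Pr\big(|\sigma|\le U^2+1\mid z\big)\int_0^1\chi .$$

For points with $H(z)<3\gamma n$, we use $\Gamma\le Cn^2$. If $m=0$, we also use that $\Gamma=0$ for $\sigma\ge2U^2$, by Lemma 1(b). Altogether,
$$
\Delta_n\le e^{10\gamma n}\Big(\mathbb E\big[e^{-2H/m};\ \sigma\ge-2U^2,\ \mathbf 1'z\le\kappa\big]+\mathbb E\big[e^{-3H/d};\ |\sigma|\le2U^2,\ \mathbf 1'z\le\kappa\big]\Big)+o(\Lambda_n).
$$
The first expectation is absent if $m=0$, and the second is zero if $b=-n$. The minimizers in Lemma 7 are bounded, so the two expectations are at most $CA_n(2/m)$ and $CB_n(3/d)$. As $\gamma$ is arbitrary, $\Delta_n\le e^{o(n)}\Lambda_n$.

### 3.3 The lower bound.

For $z\in(0,1)^n$, let $\mu_z$ be the product measure with mean $z$, and put
$$\mathcal Z:=\{Z\in\{0,1\}^n:-\log\mu_z(Z)\le H(z)+1\}.$$
Then $|\mathcal Z|\le e^{H(z)+1}$. The function $-\log\mu_z(Z)$ is nonnegative and *affine* in $Z$, so it has mean $H(z)$ under every decomposition. By Markov's inequality, every decomposition gives $\mathcal Z$ probability at least $1/(n+1)$.

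Suppose that $(x,z)\in\Omega$ and $\Gamma<1$. Then some decomposition has excess $\Gamma$. The variable $a'(X-x)$ has mean zero and is at least $-\sigma$, so $\mathbb E|a'(X-x)|\le2\sigma$. Also, $W(Z-z)=V(X-x)-V\Xi$. Let $W_0$ consist of the first $m$ rows of $W$. Using (1), we obtain a constant $C_1$ such that
$$\min_{Z\in\mathcal Z}\|W_0(Z-z)\|\le n^{C_1}\sqrt\Gamma,\qquad\min_{Z\in\mathcal Z}\|W(Z-z)\|\le n^{C_1}\big(\sqrt\Gamma+\sigma\big).\tag{6}$$

For either minimizer in Lemma 7, the points with $z\in\mathcal G$ and $\bar\sigma\le\sigma\le\bar\sigma+1$ lie in $\Omega$, and
$$\Delta_n\ge\Psi\,e^{-C\sqrt n}\ \tilde{\mathbb E}\big[\Gamma e^{\alpha H(z)};\ z\in\mathcal G,\ \bar\sigma\le\sigma\le\bar\sigma+1\big].\tag{7}$$
Fix $\gamma>0$. In the two arguments below, probabilities refer to the new law, conditioned on a fixed $z\in\mathcal G$.

*The term $A_n(2/m)$, for $m\ge1$.* Put $r:=e^{-H(z)/m-\gamma n}$. By $(*)$ and $|Z_i-z_i|\ge n^{-2}$, each vector $W_0(Z-z)$ has density at most $n^C$. So the probability that some $Z\in\mathcal Z$ has $\|W_0(Z-z)\|\le r$ is at most $n^Ce^{H(z)}r^m\le n^Ce^{-\gamma n}$.

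On the other hand, $\sigma\in[\bar\sigma,\bar\sigma+1]$ with probability at least $c/\sqrt n$. By (6), with probability at least $c/(2\sqrt n)$ this holds together with $\Gamma\ge n^{-2C_1}r^2$. Now (7) gives $\Delta_n\ge A_n(2/m)\,e^{-2\gamma n-C\sqrt n}$.

*The term $B_n(3/d)$, for $b>0$.* Here $\bar\sigma=0$. Put $r:=e^{-H(z)/d-\gamma n}$ and $r_1:=n^{-C_1}r/2$. Then $\sigma\in[0,r_1]$ with probability at least $cr_1/\sqrt n$. We show that, for most of this event, no $Z\in\mathcal Z$ has $\|W(Z-z)\|\le r$.

By (A3) and Lemma 7(i), both $\sum_ia_is_iz_i$ and $\sum_ia_is_i(1-z_i)$ are at least $cn$. The last coordinate of $W(Z-z)$ then shows that we need only consider nonzero $Z$ with at least $cn$ zero entries.

For such a $Z$, consider the vector $(\sigma,W(Z-z))\in\mathbb R^{d+1}$, and add its last coordinate to its first. The coefficient of $s_i$ becomes
$$(0,\,-z_iv_i)\ \text{ if }Z_i=0,\qquad(a_i,\,(1-z_i)v_i)\ \text{ if }Z_i=1 .$$
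Select $d$ zero entries of $Z$ by $(*)$, and any one nonzero entry. The corresponding determinant is at least $cn^{-2d}$ in absolute value, so the vector has density at most $n^C$.

Hence the probability that $\sigma\in[0,r_1]$ and some $Z\in\mathcal Z$ has $\|W(Z-z)\|\le r$ is at most $n^Ce^{H(z)}r^dr_1\le n^Ce^{-\gamma n}r_1$. By (6), with probability at least $cr_1/(2\sqrt n)$ we have both $\sigma\in[0,r_1]$ and $\Gamma\ge r_1^2$. Now (7) gives $\Delta_n\ge B_n(3/d)\,e^{-3\gamma n-C\sqrt n}$.

As $\gamma$ is arbitrary, this completes the proof of Theorem 6. ∎

### 3.4 Consequences.

Without the covering constraint, the rate does not depend on the costs, the ranges or the loadings.

**Corollary 8.** *Assume (A1)–(A4), with $m\ge1$ and $b=-n$. Then*
$$\Delta_n=e^{o(n)}\min_{\lambda\ge0}\ e^{\lambda\kappa}\Big(\int_0^12z\,e^{-2h(z)/m-\lambda z}\,dz\Big)^n .$$
*If also $\kappa=n$, then*
$$\lim_{n\to\infty}\Delta_n^{1/n}=\rho_m=\int_0^1\big(z^z(1-z)^{1-z}\big)^{2/m}dz .$$

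*Proof.* Because $\sigma>0$ on $T$, the minimum is attained at $\theta=0$. Similarly, $\lambda=0$ if $\kappa=n$. The symmetry $h(z)=h(1-z)$ removes the factor $2z$. ∎

Numerically, $\rho_1\approx0.40$ and $\rho_2\approx0.62$. As $\int_0^1h=1/2$, we have $\rho_m=1-1/m+O(m^{-2})$.

For comparison, take $f_i(x)=x^2$, $b=-n$ and $\kappa=n$. By the formula $(u^3-\ell^3)/36$ of [16], passing from the naïve relaxation to the perspective relaxation removes the normalized volume $\sum_i(u_i^3-\ell_i^3)/(18(u_i-\ell_i))$. This grows linearly in $n$, whereas everything left to remove amounts to $\rho_m^{\,n+o(n)}$.

**Corollary 9.** *Under (A1)–(A4),*
$$1-\frac{\operatorname{vol}P_I}{\operatorname{vol}P}=e^{o(n)}\frac{\Lambda_n}{A_n(0)}=e^{-\Theta(n)}.$$

*Proof.* The fibers of $P$ have lengths between 1 and $Cn^2$. Markov's inequality and Lemma 7 give $e^{-C\sqrt n}A_n(0)\le\Pr(\Omega)\le A_n(0)$, which proves the first equality. For some fixed $\alpha>0$, we have $\Lambda_n\le A_n(\alpha)$. Evaluating at the minimizer for $A_n(0)$ gives $A_n(\alpha)\le A_n(0)\,\tilde{\mathbb E}e^{-\alpha H}\le A_n(0)e^{-cn}$. Finally, $\Lambda_n\ge e^{-Cn}$ and $A_n(0)\le1$. ∎

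## 4. The volume when the terms are kept separate

### 4.1 Absorbing the rounding error.

If the levels of the active variables can move a little at no cost, they can cancel the rounding error exactly.

**Lemma 10.** *Put $k:=d^2+d+1$ and $C_2:=2kU^3$. Suppose that $(x,z)\in\Omega$, $\ 0\le\delta_i\le\nu_i$, and $\sum_iz_i\delta_iv_iv_i'\succeq C_2I$. Then $(x,z)$ has a decomposition with $VX=Vx$ and $|\Xi_i|\le\delta_iZ_i$ for all $i$.*

*Proof.* Apply Lemma 1(a), preserving $\bar Wz$ and the $d^2$ entries of $\sum_iz_i\delta_iv_iv_i'$. Each resulting $\zeta$ has at most $k$ fractional coordinates, so
$$\Theta:=\sum_{i:\zeta_i=1}\delta_iv_iv_i'\succeq kU^3I .$$
Let $Z$ be any rounding of $\zeta$. Given $\zeta$, the vector $D:=W(Z-\zeta)$ has mean zero and norm at most $kU^2$. Set $\Xi_i:=-\delta_iv_i'\Theta^{-1}D$ if $\zeta_i=1$, and $\Xi_i:=0$ otherwise. Then $\mathbb E\Xi=0$, $\ V\Xi=-D$, and $|\Xi_i|\le\delta_iZ_i$. Take $X:=s\circ Z+\Xi$. ∎

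**Lemma 11.** *Let $\beta_i\ge0$ be independent, with $\Pr(\beta_i\le t)\le Ct^j$ for all $t>0$. Then $\sum_i\beta_iv_iv_i'\succeq C_2I$ fails with probability at most $n^{-(j-o(1))n}$.*

*Proof.* Fix $\delta>0$. By (A3), failure implies $\sum_{i\in F}\beta_i\le C_2/\tau^2$ for some $F$ with $|F|\ge(1-\delta)n$. We have $\mathbb Ee^{-n\beta_i}\le Cn^{-j}$. So the probability is at most $2^ne^{C_2n/\tau^2}(Cn^{-j})^{(1-\delta)n}$, and $\delta$ is arbitrary. ∎

### 4.2 Termwise strengthening.

Let
$$\mathcal K:=\operatorname{conv}\{(x,z,y_0):\ (x,z)\in\Omega,\ z\in\{0,1\}^n,\ y_0\ge\|M'x\|^2\}.$$
Let $P^+$ consist of the $(x,z,t)$ with $\sum_iz_if_i(x_i/z_i)+y_0\le t\le\bar t$ for some $(x,z,y_0)\in\mathcal K$. Then $P_I\subseteq P^+\subseteq P$. The relaxation $P^+$ incorporates every valid inequality for the linking constraints and the risk term. These include flow covers, and rank-one or low-rank hulls applied to $\|M'x\|^2$.

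**Theorem 12.** *Under (A1)–(A4),*
$$\frac{\operatorname{vol}P-\operatorname{vol}P^+}{\operatorname{vol}P-\operatorname{vol}P_I}\le n^{-(1-o(1))n}.$$

*Proof.* Take $\delta_i:=\nu_i$. Wherever Lemma 10 applies, $(x,z,\|M'x\|^2)\in\mathcal K$, and so $P$ and $P^+$ have the same fiber. We have $\Pr(z_i\nu_i\le t)\le2Ut\,\mathbb Ez_i^{-1}=4Ut$. By Lemma 11, the numerator is at most $n^{-(1-o(1))n}\operatorname{vol}T$. By Theorem 6 and Lemma 7, the denominator is at least $e^{-Cn}\operatorname{vol}T$. ∎

Thus, to remove a nonvanishing share of the excess volume, a strengthening must combine the activity costs with the terms that link the activities.

### 4.3 One epigraph variable for each cost.

Let $\bar f_i$ be the secant of $f_i$ on $[\ell_i,u_i]$. The perspective relaxation of activity $i$ in [16] is the pyramid
$$S_i^*:=\{z\cdot(s,y,1):\ 0\le z\le1,\ \ell_i\le s\le u_i,\ f_i(s)\le y\le\bar f_i(s)\}.$$
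Define
$$\hat P:=\{(x,y,z,y_0):\ (x_i,y_i,z_i)\in S_i^*\ \text{for all }i,\ (x,z)\in\Omega,\ \|M'x\|^2\le y_0\le\bar t\},$$
and let $\hat P_I$ be the convex hull of its points with binary $z$.

**Theorem 13.** *Under (A1)–(A4),*
$$1-\frac{\operatorname{vol}\hat P_I}{\operatorname{vol}\hat P}\le n^{-(2-o(1))n}.$$
*If also $a_iu_i=1$ for all $i$, and $b-\frac12$ is a positive integer, then the left side is at least $(c/n)^{2n}$.*

*Proof.* Take a uniform point of $\prod_iS_i^*$, and write $y_i/z_i=(1-\vartheta_i)f_i(s_i)+\vartheta_i\bar f_i(s_i)$. The variables $z_i,s_i,\vartheta_i$ are all independent. The variable $z_i$ has density $3z^2$, $\vartheta_i$ is uniform on $[0,1]$, and $s_i$ has density proportional to $\bar f_i-f_i$. By (A2),
$$\tfrac{c_i}2(s-\ell_i)(u_i-s)\le\bar f_i(s)-f_i(s)\le\tfrac{Uc_i}2(s-\ell_i)(u_i-s),$$
so the density of $s_i$ is within constant factors of $\nu_i$. Shrinking the product towards a point above the one in (A4) shows that $\Pr(\Omega)\ge e^{-Cn}$. The fibers in $y_0$ have lengths between 1 and $Cn^2$.

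Let $L_i$ be $\vartheta_i\bar f_i$ plus $(1-\vartheta_i)$ times the tangent of $f_i$ at $s_i$. Then $L_i$ is affine, $L_i\le\bar f_i$ on $[\ell_i,u_i]$, and $z_iL_i(s_i)=y_i$. Put
$$\delta_i:=\min\big\{\nu_i/2,\ \sqrt{\vartheta_i\nu_i}/(2U)\big\}.$$
For $|s-s_i|\le\delta_i$, we have
$$L_i(s)-f_i(s)\ge\frac{\vartheta_ic_i\nu_i}{8U}-\frac{Uc_i\delta_i^2}2\ge0 .$$
Wherever Lemma 10 applies, set $Y_i:=Z_iL_i(s_i+\Xi_i)$. For every $y_0$ in the fiber, $(X,Y,Z,y_0)$ lies in $\hat P$ and has mean $(x,y,z,y_0)$. So the whole fiber lies in $\hat P_I$. Finally,
$$\Pr(z_i\delta_i\le t)\le\Pr\Big(\nu_i\le\frac{2t}{z_i}\Big)+\Pr\Big(\vartheta_i\le\frac{4U^2t^2}{z_i^2\nu_i}\Big)\le Ct^2\,\mathbb Ez_i^{-2}\,\big(1+\mathbb E\nu_i^{-1}\big)\le Ct^2 .$$
Lemma 11 with $j=2$ gives the upper bound.

Under the additional hypotheses, $\mathbf 1'z\ge a'x$ on $T$. So $\mathbf 1'z\ge b+\frac12$ is valid for $\hat P_I$, and (A4) gives $b+2n/U\le\kappa\le n$. Consider the points with
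$$s_i\ge\big(1-\tfrac1{4n}\big)u_i\ \text{ for all }i,\qquad b+\tfrac14<\mathbf 1'z<b+\tfrac12 .$$
They lie over $\Omega$ and violate the valid inequality. The condition on $s$ has probability at least $(c/n^2)^n$.

For the condition on $z$, take the cube with center $\frac{b+3/8}n\mathbf 1$ and half-side $1/(4U)$. On it, the density of $z$ is at least $c^n$. Under the uniform law on this cube, $\mathbf 1'z$ is symmetric and unimodal about $b+\frac38$, with range of length at most $n$. So at least a fraction $1/(4n)$ of the cube satisfies the condition, which therefore has probability at least $e^{-Cn}$. The lower bound follows by independence. ∎

## 5. Concluding remarks

Under (A1)–(A4), with a fixed number of factors, we have found three scales for improvements on the perspective relaxation:

- With one epigraph variable for the total cost, the hull removes a fraction $e^{-\Theta(n)}$ of the volume, and Theorem 6 gives the exact rate.
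- Termwise strengthening achieves at most a share $n^{-(1-o(1))n}$ of that gain.
- With one epigraph variable for each cost, the hull removes at most a fraction $n^{-(2-o(1))n}$, and some instances attain this exponent.

These are statements about volume. They do not bound the gap at an optimal solution, which typically has few fractional indicators and hence low entropy. Where further strengthening helps in computation on large models of this kind, volume will give almost no sign of it.

We leave open the rate when $m$ grows with $n$, and in particular the full-rank case. It would also be interesting to know whether a formulation of polynomial size can remove a constant share of $\operatorname{vol}P-\operatorname{vol}P_I$. The cost-aware hulls of [13] for other indicator sets, and the probabilistic notion of exactness in [6], suggest possible starting points.
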